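\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{natbib,amsthm,amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The price of extrapolation in nonparametric models with an unknown linear projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian process priors with a random projection adapt to regression functions that depend on only a few linear combinations of the covariates. We ask how well such a function can be predicted away from the data, under test distributions that reach out to distance $L$ and overlap the design only after the unknown projection is applied. Suppose the design has a known density, bounded below on the unit ball of $\R^d$. We show that $n$ further observations turn any fit with $L_2$ error $\epsilon$ into one with error of order $\epsilon+Ln^{-1/2}$, simultaneously under all such test distributions whose projection has a bounded density carried by a fixed smaller ball. The function need only be bounded. No smoothness, knowledge of the rank, or identifiability of the projection is required. For H\"older $\alpha$-smooth functions of $k<d$ linear combinations, Gaussian errors and a design density also bounded above, the minimax rate is exactly $\min\{1,n^{-\alpha/(2\alpha+k)}+Ln^{-1/2}\}$. For a standard normal design we also find the exact dependence on $d$. If the design density is unknown, the coefficient of $L$ stays parametric up to a factor $\sqrt{\log n}$ when $\alpha>k/2$, and is polynomially larger when $\alpha<k/2$. With designs on the ball, linear estimators attain at best a logarithmic rate, already at $L=4$. Applied to posterior draws, with a known design or $\alpha>k/2$, the extension carries posterior convergence beyond the design in regression, classification and density regression.
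\end{abstract}

\section{Introduction}

Gaussian process (GP) priors are a standard way to model an unknown function of several covariates, with uses that range from {\it regression and classification} \citep{rw06} to {\it computer experiments} \citep{ko01} and {\it density regression} \citep{tzg10}. In each of these uses, the fitted function is often wanted at covariate values unlike those in the sample.

The theory mostly concerns covariates like those in the sample. \citet{vv09} showed that a randomly rescaled GP adapts to unknown smoothness. \citet{tokdar11} added a random linear projection and showed that the rate is then governed by the number of linear combinations the truth depends on. Later work treats growing dimension and recovery of the relevant variables or subspace \citep{jt21,obl24}. In his closing section, \citet{tokdar11} considers prediction under a second covariate law and regards its absolute continuity with respect to the design as unavoidable. Minimax theory for H\"older classes under covariate shift also relies on the design charging small balls around the test points \citep{km21,zam26}.

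A projection structure suggests that more is possible. Let $Y_i=g(\beta'X_i)+\xi_i$, with $X_i$ uniform on the unit ball, $\beta$ a unit vector and $g$ twice differentiable. A point $x$ at a large distance $L$ may still satisfy $|\beta'x|\le1/2$. If $\beta$ were known, we could slide $x$ back into the ball along a level set and predict at the usual rate $n^{-2/5}$. This qualitative observation is old \citep[Chapter 2]{horowitz09}, and it underlies the weakened common support condition of \citet{lzg17}. For a fixed smooth $g$, plugging in a root-$n$ estimate of $\beta$ suggests an extra error of order $Ln^{-1/2}$. However, root-$n$ results for the index space \citep{hjps01,yxkh23} need differentiability and a lower bound on the signal in every relevant direction. Over a H\"older ball the projection cannot be estimated uniformly at any rate. For a rough $g$, even a root-$n$ error in $\beta$ can move the prediction by much more than $Ln^{-1/2}$.

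This leaves three questions. How far can one extrapolate, uniformly over a nonparametric class? Does distance multiply the nonparametric error, or only add to it? Can an existing fit, such as a posterior draw, be made to extrapolate? For a known design we show that distance adds a parametric term, of the same order as in linear regression. This holds for every bounded function of a projection and every initial fit, and the term cannot be improved. In the example, the rate $n^{-2/5}$ persists out to $L\asymp n^{1/10}$, and uniformly consistent prediction is possible exactly when $L=o(\sqrt n)$. For an unknown design and H\"older $\alpha$-smooth functions of $k$ linear combinations, there is a threshold at $\alpha=k/2$.

The closest results we know rest on different assumptions. \citet{kzz24} prove multiplicative transfer inequalities for low degree polynomials. \citet{pb24} convert nonparametric fits into consistent extrapolation bounds when derivatives take their extreme values on the observed support. \citet{ssb26} study extrapolation from the coordinate axes when the noise enters inside ridge functions. \citet{oh26} obtains minimax rates for finite-index maps when the training and test laws are Gaussian, including some mutually singular pairs. To our knowledge, neither the reduction for arbitrary fits nor the minimax rates below have appeared before.

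Section \ref{main} states the results. Section \ref{basic} constructs the extension and gives the proofs. Section \ref{disc} discusses limitations and open questions.

\section{Main results}
\label{main}

\subsection{Extending a fit beyond the design}

Write $\B_t$ for the closed ball of radius $t$ about the origin, $\U_d$ for the unit ball of $\R^d$, and $\|\cdot\|_\nu$ for the $L_2(\nu)$ norm. Let $\cH$ be a separable real Hilbert space with norm $|\cdot|$. The truth is a Borel function $f_0:\R^d\to\cH$ such that
\[
|f_0(x)|\le M,\qquad f_0(x)=f_0(Rx),\qquad x\in\R^d,
\]
where $R$ is an unknown orthogonal projection of rank $k$. We observe independent copies $(X_i,Y_i)$, $i\le n$, of a pair $(X,Y)$ with $X\sim G$. For each $\phi\in\cH$ the response supplies an observable number $Y[\phi]$ with
\begin{equation}
\E(Y[\phi]\mid X)=\ip{f_0(X)}{\phi},\qquad \E(Y[\phi]^2\mid X)\le M^2|\phi|^2. \label{model}
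\end{equation}
In regression and classification, $\cH=\R$ and $Y[\phi]=Y\phi$. A general $\cH$ is needed only for density regression.

Fix $r\in(0,1)$. For $L\ge1$ we measure errors by
\begin{equation}
\|F\|_{R,L}^2=\int_{\ran R\,\cap\,\B_r}\ \sup\{|F(x)|^2: Rx=u,\ |x|\le L\}\,du. \label{loss}
\end{equation}
Call a probability measure $\nu$ on $\B_L$ {\it $\kappa$-admissible for $R$} if its image under $R$ is at most $\kappa$ times Lebesgue measure on $\ran R\cap\B_r$. For such $\nu$,
\begin{equation}
\|F\|_\nu\le\sqrt\kappa\,\|F\|_{R,L}. \label{adm}
\end{equation}
A bound on (\ref{loss}) therefore covers all admissible test laws at once. They may be singular, carried by a set far from the design, and chosen after seeing the data.

Let $E\subset\R^d$ be a subspace of dimension $p\ge1$, with orthogonal projection $P$. Let $\mu$ be the product of Lebesgue measure on $E\cap\U_d$ and the standard normal law on $E^\perp$. In the main case $E=\R^d$, $\mu$ is Lebesgue measure on $\U_d$. Proper subspaces serve only to make constants free of $d$. The data enter through a rule $T$ for estimating linear functionals, which should satisfy
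\begin{equation}
\E\{T(w)-\ip{f_0}{w}_\mu\}^2\le\sigma^2\|w\|_\mu^2\quad\text{for every fixed } w\in L_2(\mu;\cH). \label{T}
\end{equation}

\begin{theorem}
\label{ext}
Let $L\ge1$, $\tau>0$, and let $T$ satisfy (\ref{T}). There is a map $f\mapsto\tilde f$, using only $r,E,L,\tau$ and $T$, with the following property. For every fixed Borel function $f=f\circ P$ in $L_2(\mu;\cH)$, with probability at least $1-Cd\sigma^2/\tau^2$,
\[
\|\tilde f-f_0\|_{R,L}\le C\big(\|f-f_0\|_\mu+L\tau\big).
\]
The constant $C$ depends only on $r,p$ and $k$. Every value of $\tilde f$ is an average of values of $f$.
\end{theorem}

When $E=\R^d$, the fit $f$ is an arbitrary square integrable function on $\U_d$ and need have no low dimensional structure. The map is not told $R$, $k$, or the error of $f$. That error is not multiplied by $L$.

The next lemma supplies $T$. The H\"older $\alpha$-norm is the sum of the supremum norms of the derivatives of orders $0,\dots,\ell$, where $\ell$ is the largest integer below $\alpha$, and the $(\alpha-\ell)$-H\"older constant of the last one. Derivatives are measured as multilinear maps, so the norm is rotation invariant.

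\begin{lemma}
\label{func}
(a) If $G$ is known and $G\ge c_0\mu$ with $c_0>0$, there is a rule satisfying (\ref{T}) with $\sigma^2=M^2/(c_0n)$.

(b) Let $E=\R^d$ and $n\ge2$. Suppose $G$ is carried by $\U_d$ and has density at least $c_0>0$ there, and $f_0$ has H\"older $\alpha$-norm at most $M$ on $\U_d$ for some $\alpha>k/2$. A rule that depends on none of $G,\alpha,M,R,k$ satisfies (\ref{T}) with $\sigma^2=C(\log n)/n$, where $C=C(d,\alpha,M,c_0)$.
\end{lemma}

In case (a), take $\tau$ to be a large multiple of $\sqrt{d/n}$. Any fit with error $\epsilon$, computed from separate data, then extends with error of order $\epsilon+L\sqrt{d/n}$. This includes discontinuous truths.

\subsection{Mean regression with Gaussian errors}

Let $Y=f_0(X)+\xi$ with $\xi\sim N(0,1)$ independent of $X$. For $\alpha>0$ and $1\le k<d$, let $\F_{\alpha,k}$ be the set of pairs $(f_0,R)$ with $R$ of rank $k$ and $f_0=g\circ R$, where $g:\ran R\to\R$ has H\"older $\alpha$-norm at most 1 and vanishes outside $\B_3$. The support condition makes the class compact. Estimators may depend on $\alpha,k,r$ and $L$.

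\paragraph{\it Known design.} Put
\[
\psi=\min\Big\{1,\ n^{-\alpha/(2\alpha+k)}+\sqrt{\tfrac dn\log\big(e+\tfrac nd\big)}+L\sqrt{\tfrac dn}\Big\}.
\]

\begin{theorem}
\label{known}
Suppose either (i) $G=N(0,I_d)$, or (ii) $G$ is a known law on $\U_d$ with density between $c_0$ and $1/c_0$. Let $n\ge1$ and $L\ge1$. For every $\delta\in(0,1)$ some estimator $\hat f$ satisfies
\[
\sup_{\F_{\alpha,k}}\Pr(\|\hat f-f_0\|_{R,L}>C_\delta\psi)\le\delta,
\]
while every estimator satisfies
\[
\sup_{\F_{\alpha,k}}\Pr(\|\hat f-f_0\|_{R,L}\ge c\psi)\ge1/4.
\]
Apart from $\delta$, the positive constants depend only on $\alpha,k,r$ in case (i), and also on $d,c_0$ in case (ii).
\end{theorem}

The terms of $\psi$ that do not involve $L$ are the cost of estimation within the design. For fixed $d$ the logarithmic one is negligible, and
\[
\psi\asymp\min\{1,\ n^{-\alpha/(2\alpha+k)}+Ln^{-1/2}\}.
\]
So extrapolation leaves the rate unchanged exactly when $L=O(n^{k/(4\alpha+2k)})$. The lower bound for the last term uses only functions $g$ that are linear on $\B_2$, so more smoothness cannot reduce it.

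\paragraph{\it Unknown design.} Let $\mathbb G$ consist of the laws on $\U_d$ with density between $1/2$ and $3/2$ times the uniform density.

\begin{theorem}
\label{unknown}
Let $n\ge2$ and $L\ge1$. Consider estimators that do not depend on $G$, and let constants depend on $\alpha,k,r,d$.

(a) If $\alpha>k/2$, then for every $\delta\in(0,1)$ some estimator satisfies
\[
\sup_{\F_{\alpha,k}\times\mathbb G}\Pr\Big(\|\hat f-f_0\|_{R,L}>C_\delta\big\{n^{-\alpha/(2\alpha+k)}+L\sqrt{(\log n)/n}\big\}\Big)\le\delta.
\]

(b) If $\alpha<k/2$, then $\beta=\max\{1/4,\,2\alpha/(2\alpha+k)\}$ is less than $1/2$, and every estimator satisfies
\[
\sup_{\F_{\alpha,k}\times\mathbb G}\Pr\big(\|\hat f-f_0\|_{R,L}\ge c\min\{1,Ln^{-\beta}\}\big)\ge1/4.
\]
\end{theorem}

\paragraph{\it Linear estimators.} An estimator is linear if $\hat f(x)=\sum_ia_i(x)Y_i$, with weights that may depend on $X_1,\dots,X_n$. The posterior mean under any centered GP prior, with a fixed error variance, is of this form. \citet{grs22} show that a single GP loses a polynomial factor on certain compositional classes. Outside the design the loss is much greater.

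\begin{theorem}
\label{linear}
Let $G$ be any law on $\U_d$ and $n\ge2$. There are a law $\nu$ on $\B_4$ and constants $\kappa,c>0$, the constants depending only on $\alpha,k,r$, with the following property. For every linear estimator there is $(f_0,R)\in\F_{\alpha,k}$ such that $\nu$ is $\kappa$-admissible for $R$ and
\[
\E\|\hat f-f_0\|_\nu^2\ge c(\log n)^{-2\alpha}.
\]
\end{theorem}

\subsection{Posteriors for regression, classification and density regression}

Fix $d$, take $E=\R^d$, and let $G$ be carried by $\U_d$ with density bounded below there. Suppose the true law of $Y$ given $X=x$ is defined for all $x\in\R^d$ and depends only on $Rx$. Let $\Pi^n$ be a posterior distribution computed from a separate sample of size $n$. In each model below, a posterior draw determines a fit $f$.
\begin{itemize}
\item In Gaussian regression, with error variances confined to a compact subset of $(0,\infty)$, $f_0$ is the bounded true mean. The fit is the drawn mean function, clipped to $[-\log n,\log n]$.
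\item In classification, $f_0$ and $f$ are the true and the drawn success probabilities.
\item In density regression, fix a probability density $g^*$ and assume $1/M\le g_0(y|x)/g^*(y)\le M$ for the true conditional density $g_0$. Take $\cH=L_2(g^*)$, $Y[\phi]=\phi(Y)$ and $f_0(x)=g_0(\cdot|x)/g^*$. For a drawn positive density $g$, the fit is $f(x)=\min\{g(\cdot|x)/g^*,\log n\}$.
\end{itemize}
Each model satisfies (\ref{model}). Let $\rho_G^2$ be the squared Hellinger distance between the drawn and the true conditional laws, averaged over $G$. We apply Theorem \ref{ext} to each draw, with $\tau=n^{-1/2}\log n$. The device of transforming posterior draws is borrowed from shape constrained inference \citep{ld14}.

\begin{theorem}
\label{post}
Suppose $\Pi^n(\rho_G>\epsilon_n)\to0$ in probability. Suppose also that $G$ is known, or that $f_0$ is H\"older $\alpha$-smooth on $\U_d$ with $\alpha>k/2$. Then for some constant $C$ and every sequence $L=L_n\ge1$,
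\[
\Pi^n\Big(\|\tilde f-f_0\|_{R,L_n}>C(\epsilon_n+L_nn^{-1/2})\log n\Big)\to0\quad\text{in probability}.
\]
In density regression the same holds with $|\tilde f(x)-f_0(x)|$ replaced by the Hellinger distance between $g_0(\cdot|x)$ and the density proportional to $\tilde f(x)g^*$.
\end{theorem}

Consider the rescaled and randomly projected squared exponential priors of \citet{tokdar11}, and a truth whose latent function is H\"older $\alpha$-smooth with $\alpha>1$. His Theorems 1, 2 and 4 give the first hypothesis with $\epsilon_n$ equal, up to a power of $\log n$, to $n^{-\alpha/(2\alpha+k)}$ in regression and classification and to $n^{-\alpha/(2\alpha+k+1)}$ in density regression. Only the Hellinger form of those results is needed. Neither the prior nor the extension uses $\alpha$, $k$ or $R$. By (\ref{adm}), the extended posterior converges under all $\kappa$-admissible test laws as long as $L_nn^{-1/2}\log n\to0$, whether or not they are absolutely continuous with respect to $G$.

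\section{Extrapolation properties of the extension}
\label{basic}

The construction does not estimate $R$. For each tolerance $\Delta$, we extract from $f$ a Euclidean norm whose unit shifts change $f$ by $O(\Delta)$ in $L_2$. This norm comes with test functions that check, from the data, whether $f_0$ could be constant along a given vector. For a distant $x$, we collect the points $y$ of the design region for which $x-y$ passes all checks. We then average $f$ over an ellipsoid comparable in size to this collection.

The test functions are weighted average derivatives, as in \citet{hs89} and \citet{yxkh23}. Iterating between a metric and a gradient outer product goes back to \citet{hjps01}; see also \citet{rbpb24}. Our fixed point equation resembles that of an M-estimator of scatter \citep{kt91}. Its distinguishing feature is that gradients are measured in a negative Sobolev norm defined by the metric itself. This removes the need for smoothness and for signal strength.

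All choices below can be made measurably in $f$ and the data, using Gram--Schmidt bases and lexicographic order. The supremum in (\ref{loss}) is universally measurable when $F$ is Borel.

\subsection{A metric extracted from the fit}

In this subsection and the next, $C$ depends only on $r,p,k$. Put $s=(1-r)/5$ and $r_i=r+is$. Regard $f$ as a function on $E$, set to zero outside the unit ball. Fix a smooth radial $\chi:E\to[0,1]$ that equals 1 on $\B_{r_4}$ and is supported in the open unit ball. Let $K=2+\sup|\nabla\chi|$.

For a symmetric operator $A\succeq I$ on $E$, define
\[
|v|_A^2=(Pv)'A(Pv)+|v-Pv|^2,\qquad
\|\phi\|_{\pm A}^2=\int_E(1+\xi'A^{-1}\xi)^{\pm1}|\hat\phi(\xi)|^2d\xi.
\]
Here $v\in\R^d$, and $\hat\phi$ is the unitary Fourier transform of an $\cH$-valued function or distribution on $E$. The norms $\|\cdot\|_A$ and $\|\cdot\|_{-A}$ are mutually dual, translation invariant norms on the Sobolev spaces $H^1$ and $H^{-1}$. If $h_1,\dots,h_p$ is a basis of $E$ orthonormal for $|\cdot|_A$, then $\xi'A^{-1}\xi=\sum_l(\xi'h_l)^2$. Hence
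\begin{equation}
\|\phi\|_A^2=\|\phi\|_2^2+\sum_l\|\partial_{h_l}\phi\|_2^2,\qquad
\|\phi\|_2^2=\|\phi\|_{-A}^2+\sum_l\|\partial_{h_l}\phi\|_{-A}^2. \label{sob}
\end{equation}
In particular $\|\partial_h\phi\|_2\le|h|_A\|\phi\|_A$ for $h\in E$. Since $|h_l|\le1$, multiplication by a smooth scalar function has operator norm for $\|\cdot\|_A$ at most $C$ times its $C^1$ norm, uniformly in $A$. By duality the same holds for $\|\cdot\|_{-A}$. Note that $\chi\partial_hf=\partial_h(\chi f)-(\partial_h\chi)f$ lies in $H^{-1}$.

\begin{lemma}
\label{metric}
For every $\Delta>0$ there is $A\succeq I$ such that
\begin{equation}
|v|_A^2=|v|^2+\Delta^{-2}\|\chi\partial_{Pv}f\|_{-A}^2,\qquad v\in\R^d. \label{fix}
\end{equation}
For this $A$ and every $h\in E$ with $|h|_A\le7$,
\begin{equation}
\int_E1\{|y|\le r_2,\ |y+h|\le r_2\}\,|f(y+h)-f(y)|^2dy\le C\Delta^2. \label{mod}
\end{equation}
\end{lemma}

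\begin{proof}
Let $\Gamma(A)$ be the symmetric operator on $E$ with $h'\Gamma(A)h=\|\chi\partial_hf\|_{-A}^2$. The map $\Gamma$ is continuous and order preserving. By dominated convergence,
\[
t^{-1}h'\Gamma(tI)h=\int\frac{|\widehat{\chi\partial_hf}(\xi)|^2}{t+|\xi|^2}\,d\xi\to0\quad\text{as }t\to\infty.
\]
So $I+\Delta^{-2}\Gamma(tI)\preceq tI$ for some $t\ge1$. The iterates of $A\mapsto I+\Delta^{-2}\Gamma(A)$, started at $I$, therefore increase and stay below $tI$. Their limit satisfies (\ref{fix}).

The second claim is an anisotropic form of Ne\v{c}as's inequality. First let $|h|_A\le s$, so that $|h|\le s$, and put $g=f(\cdot+h)-f$. On the open ball of radius $r_3$, the distributions $g$ and $\partial_{h_l}g$ coincide respectively with
\[
g_0=\int_0^1(\chi\partial_hf)(\cdot+th)\,dt,\qquad g_l=(\chi\partial_{h_l}f)(\cdot+h)-\chi\partial_{h_l}f.
\]
By (\ref{fix}) and translation invariance, $\|g_0\|_{-A}\le\Delta$ and $\|g_l\|_{-A}\le2\Delta$. Take a fixed smooth $\chi_1$ that equals 1 on $\B_{r_2}$ and is supported in that open ball. Then
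\[
\chi_1g=\chi_1g_0,\qquad\partial_{h_l}(\chi_1g)=(\partial_{h_l}\chi_1)g_0+\chi_1g_l.
\]
The multiplier bound and the second identity in (\ref{sob}) give $\|\chi_1g\|_2\le C\Delta$. For $|h|_A\le7$, split $h$ into $\lceil7/s\rceil$ equal steps. The intermediate points stay in $\B_{r_2}$ by convexity, and the triangle inequality gives (\ref{mod}).
\end{proof}

\begin{lemma}
\label{test}
Let $A$ satisfy (\ref{fix}). There are functions $w_{v,h}\in L_2(\mu;\cH)$, bilinear in $(v,h)\in\R^d\times E$ and computed from $f$ and $A$, such that
\begin{align}
\|w_{v,h}\|_\mu&\le K\Delta|v|_A|h|_A, \label{w1}\\
\ip{f}{w_{v,Pv}}_\mu&=\Delta^2(|v|_A^2-|v|^2), \label{w2}\\
\ip{f_0}{w_{v,h}}_\mu&=0\quad\text{whenever }Rv=0. \label{w3}
\end{align}
\end{lemma}

\begin{proof}
Define $\phi_h$ by $\hat\phi_h=(1+\xi'A^{-1}\xi)^{-1}\widehat{\chi\partial_hf}$. Then $\|\phi_h\|_A=\|\chi\partial_hf\|_{-A}\le\Delta|h|_A$. Put
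\[
w_{v,h}(x)=-\partial_{Pv}(\chi\phi_h)(Px)+v'(x-Px)\,(\chi\phi_h)(Px).
\]
The two terms have $L_2(\mu)$ norms at most $(K-1)|v|_A\|\phi_h\|_A$ and $|v-Pv|\,\|\phi_h\|_2$. This gives (\ref{w1}).

The second term is orthogonal to $f=f\circ P$. So $\ip{f}{w_{v,h}}_\mu$ is the distribution $\chi\partial_{Pv}f$ applied to $\phi_h$. For $h=Pv$ this equals $\|\chi\partial_{Pv}f\|_{-A}^2$, and (\ref{fix}) gives (\ref{w2}).

Finally let $\Psi(x)=(\chi\phi_h)(Px)\varphi(x-Px)$, where $\varphi$ is the standard normal density on $E^\perp$, equal to 1 if $E=\R^d$. Then $\Psi\in W^{1,1}(\R^d;\cH)$ and $\ip{f_0}{w_{v,h}}_\mu=-\int\ip{f_0}{\partial_v\Psi}\,dx$. If $Rv=0$, the function $t\mapsto\int\ip{f_0(x)}{\Psi(x+tv)}\,dx$ is constant. Since $f_0$ is bounded, we may differentiate it at 0, which gives (\ref{w3}).
\end{proof}

\subsection{The extension and its error}

For $j=0,1,\dots$ put $\Delta_j=2^jL\tau$. Let $|\cdot|_j$ and $w^j_{v,h}$ be the norm and the test functions obtained with $\Delta=\Delta_j$, and let $\Lambda_j(v,h)=\ip{f_0}{w^j_{v,h}}_\mu$. Take bases $v_1,\dots,v_d$ of $\R^d$ and $h_1,\dots,h_p$ of $E$, both orthonormal for $|\cdot|_j$. Let $\hat\Lambda_j$ be the bilinear form with $\hat\Lambda_j(v_i,h_l)=T(w^j_{v_i,h_l})$. The set of substitutes for $x\in\R^d$ is the compact set
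\[
\cS(x)=\Big\{y\in\R^d: |y|\le r_1,\ |\hat\Lambda_j(x-y,h)|\le\frac{\Delta_j^2}{8L}|x-y|_j|h|_j\ \text{ for all }j\ge0,\ h\in E\Big\}.
\]
Let $y(x)$ be its lexicographically first point. Let $j(x)$ be the least $j$ for which its $|\cdot|_j$-diameter is at most 6. If either is undefined, set both to zero. Define
\[
\tilde f(x)=\text{the average of }f\text{ over }Py(x)+\{h\in E:|h|_{j(x)}\le s\}.
\]
This ellipsoid lies in $\B_{r_2}$.

\begin{proof}[Proof of Theorem \ref{ext}]
{\it Step 1: the good event.} Let $N_j$ be the operator norm of $\hat\Lambda_j-\Lambda_j$ with respect to $|\cdot|_j$. Bounding it by the Frobenius norm and using (\ref{T}) and (\ref{w1}), we get $\E N_j^2\le dpK^2\Delta_j^2\sigma^2$. Hence
\[
\Pr\Big(N_j>\frac{\Delta_j^2}{8L}\text{ for some }j\Big)\le\sum_{j\ge0}\frac{64\,dpK^2\sigma^2}{4^j\tau^2}\le\frac{Cd\sigma^2}{\tau^2}.
\]
Work outside this event, and fix $x$ with $|x|\le L$ and $|Rx|\le r$. By (\ref{w3}),
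\begin{equation}
\{y:|y|\le r_1,\ Ry=Rx\}\subset\cS(x). \label{fiber}
\end{equation}

{\it Step 2: all substitutes are close at the right tolerance.} Put $\epsilon=\|f-f_0\|_\mu$, and let $J$ be the least $j\ge0$ with $\Delta_j\ge8K\epsilon$. Then $\Delta_J\le\max\{L\tau,16K\epsilon\}$. By (\ref{w1}), replacing $f$ with $f_0$ in (\ref{w2}) changes the left side by at most $\Delta_J^2|v|_J^2/8$. Therefore
\begin{equation}
\tfrac78|v|_J^2\le|v|^2+\Delta_J^{-2}\Lambda_J(v,Pv),\qquad v\in\R^d. \label{coer}
\end{equation}
For $v_0=x-Rx$, the last term vanishes by (\ref{w3}), so $|v_0|_J\le2L$.

Now take $y\in\cS(x)$ and put $v=Rx-y$. Then $|v|\le2$ and $x-y=v+v_0$. By (\ref{w3}), the definition of $\cS(x)$ and the bound on $N_J$,
\[
\Lambda_J(v,Pv)=\Lambda_J(x-y,Pv)\le\frac{\Delta_J^2}{4L}\,(|v|_J+2L)\,|v|_J.
\]
Since $L\ge1$, (\ref{coer}) gives $\frac58|v|_J^2\le4+\frac12|v|_J$, so $|v|_J\le3$. Thus $\cS(x)$ has $|\cdot|_J$-diameter at most 6, and $j(x)\le J$.

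{\it Step 3: a bound that depends only on $Rx$.} For $y\in E\cap\B_{r_1}$, let $D_j(y)$ be the average of
\[
1\{|y+h|\le r_2\}\,|f(y+h)-f(y)|
\]
over $\{h\in E:|h|_j\le7\}$. Put $D_j=0$ elsewhere. By (\ref{mod}) and Jensen's inequality, $\|D_j\|_2\le C\Delta_j$.

Let $y$ belong to the left side of (\ref{fiber}). Then $|y(x)-y|_{j(x)}\le6$. So the ellipsoid defining $\tilde f(x)$ lies in $Py+\{h\in E:|h|_{j(x)}\le7\}$, and fills the fraction $(s/7)^p$ of it. Since $f_0(x)=f_0(y)$,
\begin{equation}
|\tilde f(x)-f_0(x)|\le H(y):=|f(y)-f_0(y)|+(7/s)^p\sum_{j\le J}D_j(Py). \label{dom}
\end{equation}
The function $H$ does not depend on $x$. The $\Delta_j$ grow geometrically, so $\|H\|_\mu\le\epsilon+C\Delta_J$.

{\it Step 4: integration.} The function $H$ depends only on the projection of its argument onto $V=E+\ran R$. The marginal of $\mu$ on $V$ has density at least $(2\pi)^{-k/2}e^{-1/2}$ on $V\cap\B_1$. Also $V$ is the orthogonal sum of $\ran R$ and $V\cap\ker R$, and the latter has dimension at most $p$. For $u\in\ran R\cap\B_r$, apply (\ref{dom}) with $y=u+z$, and average its square over $z\in V\cap\ker R\cap\B_s$. The result bounds the supremum in (\ref{loss}). Integrating over $u$,
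\[
\|\tilde f-f_0\|_{R,L}^2\le C\int_{V\cap\B_{r_1}}H^2\le C\|H\|_\mu^2\le C(\epsilon+L\tau)^2.\qedhere
\]
\end{proof}

\subsection{Linear functionals}

Part (b) of Lemma \ref{func} combines three known devices: minimax linear weights \citep[see, for example,][]{hmz19}, medians over blocks, and pairwise aggregation over a union of convex models \citep{jn20}.

\begin{proof}[Proof of Lemma \ref{func}]
For (a), let $q=d\mu/dG\le1/c_0$ and $T(w)=n^{-1}\sum_iq(X_i)Y_i[w(X_i)]$. By (\ref{model}) this is unbiased, with variance at most $M^2\|w\|_\mu^2/(c_0n)$.

For (b), take a $1/n$-net $\mathcal R$ of the orthogonal projections of $\R^d$ in operator norm, with $|\mathcal R|\le(3n)^{d^2}$. For $S\in\mathcal R$ of rank $l\ge1$, let $\mathbb H_S$ be the Hilbert space of functions $g:\ran S\to\cH$ with finite squared norm
\[
C_l\int(1+|\xi|)^l\log^2(e+|\xi|)\,|\hat g(\xi)|^2d\xi.
\]
The reciprocal of the weight is integrable, so we can choose $C_l$ to make $\sup|g|\le\|g\|/2$. For $S=0$, use the constants with $\|g\|=2|g|$.

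Choose $R_1\in\mathcal R$ within $1/n$ of $R$. It has rank $k$. Put $f_1=f_0\circ R_1$. Either $k=0$ and $f_1=f_0$, or $\alpha>1/2$. In both cases $|f_1-f_0|\le Cn^{-1/2}$ on $\U_d$. The restriction of $f_0$ to $\ran R_1\cap\U_d$ extends to a function on $\ran R_1$, supported in $\B_2$, with H\"older $\alpha$-norm at most $C$. This extension has bounded $L_2$-Sobolev norm of each order below $\alpha$. Since $\alpha>k/2$, its norm in $\mathbb H_{R_1}$ is at most $C$.

{\it One pair and one block.} Fix $S_1,S_2\in\mathcal R$. On $\mathbb H_{S_1}\oplus\mathbb H_{S_2}$ define $Z_x(g_1,g_2)=g_1(S_1x)+g_2(S_2x)$, an operator into $\cH$ of norm at most 1. Let $\Sigma=\E Z_X^*Z_X$. Let $\omega$ represent the functional $u\mapsto\int\ip{w(x)}{Z_xu}\,d\mu(x)$. Given $b\le n$ observations, write $Z_i=Z_{X_i}$ and put
\[
\hat u=\Big(I+\sum_{i\le b}Z_i^*Z_i\Big)^{-1}\omega,\qquad a_i=Z_i\hat u,\qquad\hat T=\sum_{i\le b}Y_i[a_i].
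\]
Let $Q=\ip{\omega}{\hat u}=\|\hat u\|^2+\sum_i|a_i|^2$. If $R_1\in\{S_1,S_2\}$, then $f_1(x)=Z_xu_1$ on $\U_d$ for some $u_1$ with $\|u_1\|\le C$, and
\[
\hat T-\ip{f_1}{w}_\mu=\sum_i\big\{Y_i[a_i]-\ip{f_0(X_i)}{a_i}\big\}+\sum_i\ip{(f_0-f_1)(X_i)}{a_i}-\ip{u_1}{\hat u}.
\]
Given the covariates, each of the three terms has second moment at most $CQ$.

To bound $\E Q$, let $D\succeq I$ be a fixed bounded operator. Woodbury's identity and $I+Z_xD^{-1}Z_x^*\preceq2I$ give
\[
\E(D+Z_X^*Z_X)^{-1}\preceq D^{-1}-\tfrac12D^{-1}\Sigma D^{-1}\preceq(D+\Sigma/2)^{-1}.
\]
Replacing the terms $Z_i^*Z_i$ by $\Sigma/2$ one at a time, we obtain
\[
\E Q\le\ip{\omega}{(I+b\Sigma/2)^{-1}\omega}\le\sup_u\Big\{2\ip{\omega}{u}-\frac b2\ip{u}{\Sigma u}\Big\}\le\frac{2\|w\|_\mu^2}{c_0b}.
\]
The last step uses $\ip{\omega}{u}\le c_0^{-1/2}\|w\|_\mu\ip{u}{\Sigma u}^{1/2}$. Since $|\ip{f_1-f_0}{w}_\mu|\le Cn^{-1/2}\|w\|_\mu$, it follows that
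\[
\E\{\hat T-\ip{f_0}{w}_\mu\}^2\le\eta^2:=C\|w\|_\mu^2/b\quad\text{whenever }R_1\in\{S_1,S_2\}.
\]

{\it Aggregation.} Let $m\ge3$ be the least odd integer with $2^m\ge2|\mathcal R|$, so that $m\le C\log n$. If $n<m$, then $n$ is bounded and $T=0$ suffices. Otherwise form $m$ disjoint blocks of size $b=\lfloor n/m\rfloor$. Let $T_{S_1,S_2}$ be the median of the block estimates, and put
\[
T(w)=\min_{S_1\in\mathcal R}\max_{S_2\in\mathcal R}T_{S_1,S_2}.
\]
Then $\min_ST_{S,R_1}\le T(w)\le\max_ST_{R_1,S}$. For $t\ge4$, each median in this display errs by more than $t\eta$ with probability at most $2^m(t^{-2})^{m/2}$. So $T(w)$ does so with probability at most $2|\mathcal R|(2/t)^m\le(4/t)^3$. Integrating gives a mean squared error of at most $48\eta^2$.
\end{proof}

\subsection{Upper bounds}

\begin{proof}[Proof of the upper bound in Theorem \ref{known} and of Theorem \ref{unknown}(a)]
The zero estimator has bounded loss, so we may assume $n>d$ and $n\ge4$. We use the standard oracle inequality for least squares \citep[for example,][Lemma 4]{sh20}. If $f_0$ and the members of a finite set $\mathcal N$ are bounded by 1, the least squares fit $f$ over $\mathcal N$ satisfies, for any design,
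\[
\E\|f-f_0\|_G^2\le C\Big\{\min_{F\in\mathcal N}\|F-f_0\|_G^2+\frac{1+\log|\mathcal N|}{n}\Big\}.
\]
Let $\mathcal N$ consist of the functions $g(Ox)$. Here $g$ runs over a supremum norm net, of mesh $n^{-\alpha/(2\alpha+k)}$, of the H\"older unit ball of functions on $\R^k$ supported in $\B_3$. This net can be chosen with log cardinality $O(n^{k/(2\alpha+k)})$. The matrix $O$ runs over a Frobenius norm net, of mesh $\eta=(d/n)^{1/(2a)}$ with $a=\min\{\alpha,1\}$, of the $k\times d$ matrices with orthonormal rows. At most $(1+2\sqrt k/\eta)^{kd}$ matrices are needed.

All designs considered satisfy $\E XX'\preceq I$, so rounding $O$ costs at most $C\eta^a$ in $L_2(G)$. The fit from the first half of the sample therefore has
\[
\E\|f-f_0\|_G^2\le C\{n^{-2\alpha/(2\alpha+k)}+(d/n)\log(e+n/d)\}.
\]
For the normal design, let $E$ be the row space of the selected $O$. Then $p=k$ and $G\ge(2\pi)^{-k/2}e^{-1/2}\mu$. For designs on $\U_d$, let $E=\R^d$. Condition on the first half, and obtain $T$ from the second half by Lemma \ref{func}. Theorem \ref{ext} with $\tau$ a large multiple of $\sigma\sqrt{d/\delta}$, together with Markov's inequality, gives both claims.
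\end{proof}

The extended fit is bounded by 1. For fixed $d$ and $L$, the choice $\tau=n^{-1/4}$ therefore gives it a polynomially small mean squared error as well, in contrast with Theorem \ref{linear}.

\begin{proof}[Proof of Theorem \ref{post}]
For large $n$, every draw satisfies $\|f-f_0\|_G\le C\rho_G\log n$. In regression, this holds because the squared Hellinger distance between two normal laws, with variances in a fixed compact set and means $t$ apart, is at least $c\min\{1,t^2\}$. In the other two models it follows from
\[
|\min\{a,t\}-b|\le2\sqrt t\,|\sqrt a-\sqrt b|,\qquad a\ge0,\ 0\le b\le t.
\]
The draw is independent of the sample used for $T$. By Lemma \ref{func}, the failure probability in Theorem \ref{ext} is $O(1/\log n)$, uniformly in the draw. Fubini's theorem gives the first claim.

In density regression $f_0(x)\ge1/M$, so $|\tilde f(x)^{1/2}-f_0(x)^{1/2}|\le\sqrt M\,|\tilde f(x)-f_0(x)|$ in $\cH$. Normalizing a nonzero vector at most doubles its distance to a given unit vector. This gives the second claim.
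\end{proof}

\subsection{Lower bounds}

We use the inequalities of Fano and Le Cam in the following form \citep[Chapter 2]{tsybakov09}. If $N\ge2$ laws have pairwise Kullback--Leibler divergences at most $(\log N)/20$, every rule for identifying the true one errs with probability at least $1/4$ under one of them. Suppose any two of the corresponding parameters admit a law $\nu$ that is $\kappa$-admissible for both projections, and under which the two functions are at $L_2$ distance at least $t$. By (\ref{adm}), no function has loss below $t/(2\sqrt\kappa)$ at both parameters. So this quantity is a lower bound of the required kind.

Let $e_1,\dots,e_d$ be the coordinate vectors, and let $R_0$ project onto the span of the first $k$. For $\theta\in\ker R_0$ with $|\theta|\le1$, let $R_\theta$ project onto the span of $e_1+\theta,e_2,\dots,e_k$. For $z\in\ker R_0$, let $\nu_z$ be uniform on $z+(\ran R_0\cap\B_{r/2})$. We have $|R_\theta z|\le|\theta||z|$, and $R_\theta$ restricted to $\ran R_0$ has Jacobian $(1+|\theta|^2)^{-1/2}$. So for some $\kappa=\kappa(k,r)$,
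\begin{equation}
\nu_z\text{ is $\kappa$-admissible for }R_\theta\quad\text{if }|z|\le L-1/2\text{ and }|\theta||z|\le r/2. \label{nuz}
\end{equation}
Fix a smooth radial cutoff $\vartheta$ with values in $[0,1]$, equal to 1 on $\B_2$ and to 0 outside $\B_3$. The constant $c=c(\alpha,k)>0$ is taken small enough for all functions below to belong to the class.

\begin{proof}[Proof of the lower bound in Theorem \ref{known}]
It suffices to treat the three terms of $\psi$ separately.

{\it The nonparametric term.} Take $R=R_0$ and the law $\nu_0$. Since $R_0X$ has a bounded density, the usual family of disjoint bumps in $k$ variables gives a constant times $n^{-\alpha/(2\alpha+k)}$ \citep{stone82,tsybakov09}.

{\it The distance term.} Let $\eta=c_1\min\{1/L,\sqrt{d/n}\}$ with $c_1\le r$. Choose an $\eta/2$-separated set of $N\ge2^{d-k}$ points $\theta\in\ker R_0\cap\B_\eta$, and put
\begin{equation}
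f_\theta(x)=c\,\vartheta(R_\theta x)\,(e_1+\theta)'x. \label{lin}
\end{equation}
We have $|f_\theta(x)-f_{\bar\theta}(x)|\le C\{|(R_\theta-R_{\bar\theta})x|+|\theta-\bar\theta|\}$, and $R_\theta-R_{\bar\theta}$ has Frobenius norm at most $2|\theta-\bar\theta|$. The divergences are therefore at most $Cn\eta^2\le Cc_1^2d$. Since $d-k\ge d/(k+1)$, this is at most $(\log N)/20$ for small $c_1$.

For $\theta\ne\bar\theta$, let $z$ have length $L/2$ and the direction of $\theta-\bar\theta$. By (\ref{nuz}), $\nu_z$ is admissible for both projections. On its support, $f_\theta-f_{\bar\theta}=cL|\theta-\bar\theta|/2\ge cL\eta/4$. This gives a constant times $\min\{1,L\sqrt{d/n}\}$.

{\it The logarithmic term.} If $n/d$ is bounded, the distance term covers it. Otherwise let $\Omega=\{n/(d\log(n/d))\}^{1/(2\alpha)}$, and use the functions
\[
c\,\Omega^{-\alpha}\vartheta(R_\theta x)\cos(\xi_\theta'x),\qquad\xi_\theta=\Omega(e_1+\theta).
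\]
Here $\theta$ runs over a $C_0/\Omega$-separated subset of $\ker R_0\cap\B_1$, with $C_0$ a large constant. For large $n/d$, its size can be taken to satisfy
\[
\log N\ge(d-k)\log(\Omega/C_0)\ge(d-k)\log(n/d)/(4\alpha).
\]
The divergences are at most $2c^2d\log(n/d)$, which is at most $(\log N)/20$ for small $c$.

For $\theta\ne\bar\theta$, let $\nu$ be uniform on the ball of radius $r$ in the $(k+1)$-dimensional space $\ran R_\theta+\ran R_{\bar\theta}$. It is admissible for both projections, with a constant depending only on $k,r$. The frequencies $2\xi_\theta$, $2\xi_{\bar\theta}$ and $\xi_\theta\pm\xi_{\bar\theta}$ lie in this space and have length at least $C_0$. The characteristic function of $\nu$ tends to zero at infinity in this space. So for large $C_0=C_0(k,r)$, the two cosines have squared $L_2(\nu)$ distance at least $1/2$. This gives a constant times $\Omega^{-\alpha}=\sqrt{(d/n)\log(n/d)}$.
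\end{proof}

The next proof correlates random perturbations of the design and of the regression function, a device of \citet{rtlv09}. Here the correlation imitates a tilt of the projection.

\begin{proof}[Proof of Theorem \ref{unknown}(b)]
If $L<2^{k+3}$, the nonparametric lower bound under the uniform design suffices, because $\beta\ge\alpha/(2\alpha+k)$. So let $L\ge2^{k+3}$.

Take a smooth $b$ supported in $(-1,1)^k$ with $\sum_{j\in\mathbb Z^k}b(u-j)^2=1$. Define $h$ by $h^\alpha=c_1n^{-\beta}$, with $c_1\le r2^{-k-3}$ small. For independent uniform signs $\lambda_j$, put
\[
\zeta(u)=\sum_j\lambda_jb(u/h-j).
\]
Then $\E\zeta(u)=0$, $\E\zeta(u)^2=1$ and $|\zeta|\le2^{k/2}$, and $h^\alpha\zeta$ has bounded H\"older $\alpha$-norm. Write $u=(x_1,\dots,x_k)$, $t=x_{k+1}$ and $\gamma=2^{-k/2-1}$.

Under both of the following hypotheses, the design has density $1+\gamma t\zeta(u)$ relative to the uniform law on $\U_d$. By symmetry in $t$, this is a member of $\mathbb G$. Under $H_0$, the projection is $R_0$ and the regression function is $c\vartheta(R_0x)\{x_1+h^\alpha\zeta(u)\}$. Under $H_1$, they are $R_\theta$ and the function (\ref{lin}), with $\theta=\gamma h^\alpha e_{k+1}$. On $\U_d$ the latter equals $c(x_1+\gamma h^\alpha t)$.

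Mix over the signs. The covariates have the same joint law under both mixtures. Given the covariates, the law of the signs is proportional to $\prod_i\{1+\gamma t_i\zeta(u_i)\}$. Call $i$ isolated if $|u_i-u_l|_\infty\ge2h$ for all $l\ne i$. The signs entering $\zeta(u_i)$ then occur in no other factor. They are conditionally independent of all other signs, and the conditional mean of $\zeta(u_i)$ is $\gamma t_i$.

So for an isolated $i$, the response under $H_0$ is distributed as the response under $H_1$ plus an independent term $ch^\alpha D$, where $D$ is bounded and centered. With $\bar D$ an independent copy of $D$, the chi-squared divergence of the former from the latter is
\[
\E\exp(c^2h^{2\alpha}D\bar D)-1\le Ch^{4\alpha}.
\]
By convexity, the remaining responses jointly contribute at most $Ch^{2\alpha}$ times their number to the conditional Kullback--Leibler divergence. Their expected number is at most $Cn^2h^k$. The divergence between the two mixtures is therefore at most
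\[
C(nh^{4\alpha}+n^2h^{k+2\alpha})\le Cc_1^2.
\]
For small $c_1$, their total variation distance is at most $1/2$.

Let $L_1=\min\{L,rh^{-\alpha}\}\ge2^{k+3}$ and $z=(L_1/2)e_{k+1}$. By (\ref{nuz}), $\nu_z$ is admissible under both hypotheses. On its support, whatever the signs, the two regression functions differ by at least
\[
ch^\alpha(\gamma L_1/2-2^{k/2})\ge c\gamma h^\alpha L_1/4=(c\gamma/4)\min\{c_1Ln^{-\beta},r\}.
\]
Any test between the mixtures errs with probability at least $1/4$ under one of them, and the claim follows from (\ref{adm}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{linear}]
Take $\nu=\nu_z$ with $z=3e_{k+1}$. Let $m=\lceil\log_2(2\sqrt n)\rceil$ and $\Omega=12m/r$. Let $t$ be a sum of $m$ independent variables uniform on $[-2,2]$, so that $|\E_te^{itv}|\le2^{-m}$ for $|v|\ge1$. Put $\theta=(t/\Omega)e_{k+1}$ and
\[
F_t(x)=\vartheta(R_\theta x)\exp\{i(\Omega x_1+tx_{k+1})\}.
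\]
The real and imaginary parts of $c\Omega^{-\alpha}F_t$, paired with $R_\theta$, belong to $\F_{\alpha,k}$. By (\ref{nuz}), $\nu$ is admissible for $R_\theta$. The cutoff equals 1 on $\U_d$ and on the support of $\nu$.

Fix the covariates and a point $x$ in that support. Let $a\in\R^n$ be the vector of weights at $x$, and put $b_t=\sum_la_lF_t(X_l)-F_t(x)$. The $(k+1)$th coordinates of $X_l$ and $x$ differ by at least 2. Hence
\[
\E_t|b_t|\ge\big|\E_t\overline{F_t(x)}\,b_t\big|\ge1-2^{-m}\sqrt n\,|a|\ge1-|a|/2.
\]
The conditional mean squared errors at $x$ for the real and the imaginary part add up to $c^2\Omega^{-2\alpha}|b_t|^2+2|a|^2$. Considering the cases $|a|\le1$ and $|a|>1$, we see that its average over $t$ is at least $\min\{c^2\Omega^{-2\alpha}/4,2\}$. Integrate over $x$ and the covariates. Since $\Omega\asymp\log n$, one of the two parts has the stated risk for some $t$.
\end{proof}

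\section{Discussion}
\label{disc}

With a projection structure, overlap with the design is needed only for the projected covariate. That requirement remains an assumption, as does the validity of $f_0=f_0\circ R$ out to distance $L$. We also keep the projected test law inside $\B_r$ with $r<1$, and our constants deteriorate as $r\to1$. The loss (\ref{loss}) takes the worst case along the irrelevant directions but averages over the relevant ones. We make no claim about the error at a single test point.

Theorem \ref{post} concerns a transformed posterior and uses a second sample. It does not show that the unmodified posterior of \citet{tokdar11} attains the same rate, nor that the resulting credible sets have frequentist coverage. The norms in Lemma \ref{metric} combine a rotation with one scale per axis, which is the geometry of the richer GP prior proposed in the discussion of that paper. It would be interesting to know whether such a prior can attain the rate of Theorem \ref{known} by itself.

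For a known design, the extension involves no search over subspaces, although computing a good initial fit may be expensive. For an unknown design, our rule searches a net of projections and is not meant to be practical. In that setting we have not determined whether the factor $\sqrt{\log n}$ in Theorem \ref{unknown}(a) is necessary, nor the exact rate when $\alpha\le k/2$.

\end{document}
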